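# Optimal size of ReLU networks for non-linear MPC with subanalytic data in three or more dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Predictive Control (MPC) is often replaced by a neural network in order to save online computation. This paper determines how the size of that network must grow with the accuracy, for problems whose cost and constraints are continuous and subanalytic on a box. The control law itself may be discontinuous.

For a fixed problem with $d\ge3$ state variables, we construct a ReLU network with $O(\log^{(d+1)/2}(1/\varepsilon))$ non-zero weights that outputs $d+1$ input sequences. At every state where the constraints can be met with margin $\varepsilon$, one of these sequences satisfies them and costs at most $\varepsilon$ more than the best sequence with that margin. In the worst case, neither the exponent $(d+1)/2$ nor the number $d+1$ can be lowered. If the weights have $O(\log(1/\varepsilon))$ bits, the optimal exponent is $d$.

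The same arguments give the optimal worst-case rate $\exp(-\Theta(W^{2/(d+1)}))$ for the uniform approximation of analytic functions of $d\ge3$ variables with $W$ weights. The results concern existence and do not cover training. Their constants depend on the problem, including its horizon.

## Contents

1 Introduction

2 Model Predictive Control
- 2.1 Neural MPC with Several Heads
- 2.2 Toy Example - Van der Pol Oscillator

3 Size of neural networks that replace MPC
- 3.1 Notation
- 3.2 Preliminaries
- 3.3 Main Results
- 3.4 Evaluation of Polynomials
- 3.5 Evaluation of Subanalytic Functions
- 3.6 Proofs of the Upper Bounds
- 3.7 Proofs of the Lower Bounds

4 Conclusion

## 1 Introduction

A predictive controller computes its command by solving a constrained optimization problem at every sampling instant [22]. This lets it handle non-linear dynamics and hard constraints, but the computation can be too slow for fast systems. A common remedy is to replace the solver by a feed-forward neural network prepared offline.

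Martin Xavier, Chamoin and Fribourg [21] applied this strategy to the Van der Pol oscillator. Their small ReLU network runs about fifty times faster than the solver and tracks the reference less accurately. They study the non-zero training error left by an underparameterized network, expect a larger network to reduce the gap, and leave hard constraints for future work. The question behind these points is how large a network must be to replace a non-linear MPC at all states, constraints included. Since every weight costs one multiplication online, this is also a question about real-time cost.

Deep ReLU networks are known to approximate analytic functions of $d$ variables exponentially fast. Writing $L=\log(1/\varepsilon)$, E and Wang [8] obtained size $O(L^{2d})$, and Opschoor, Schwab and Zech [24] obtained $O(L^{d+1})$. Marcati et al. [20] reached $O(L^{2d+1})$ for functions with corner and edge singularities in dimensions two and three. The last two works also control first derivatives. A general translation of numerical algorithms into networks is developed in [16].

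These rates do not apply directly to non-linear MPC. Its law changes form along curved surfaces, may have infinite slope, and jumps when two local minima exchange roles. For some systems every stabilizing feedback is discontinuous [23], whereas a ReLU network is continuous.

In this paper, the network proposes a few input sequences, called heads, and the controller simulates each of them and keeps the best feasible one. For continuous subanalytic costs and constraints, and $d\ge 3$, we obtain the bounds of Table 1. Each upper bound holds for every such problem, and each lower bound holds for one fixed analytic problem. No convexity, uniqueness of the optimum or constraint qualification is required. The horizon affects the constants but not the exponents. To our knowledge, the optimal size is new even for a single analytic function.

*Table 1: Worst-case requirements at accuracy $\varepsilon=2^{-L}$, for $d\ge3$.*

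| Resource | Necessary and sufficient |
|---|---|
| Heads | $d+1$ |
| Weights, unrestricted precision | $\Theta(L^{(d+1)/2})$ |
| Weights with $O(b)$ bits, $L\le b\le L^{(d+1)/2}$ | $\Theta(L^{d+1}/b)$ |

The upper bound rests on two steps. The first reduces the MPC law, singularities included, to a bounded number of polynomials of degree $O(L)$ in only $d$ variables. The second evaluates such a polynomial with far fewer weights than it has coefficients.

Section 2 formulates the control problem and discusses related work. Section 3 states and proves the results, and Section 4 lists what remains open.

## 2 Model Predictive Control

Let $\boldsymbol x\in X=[0,1]^d$ collect, after rescaling, all quantities on which the optimization depends. These are the plant state and, where relevant, the reference and the previous command. We call $\boldsymbol x$ the state. A *plan* $\boldsymbol u\in U=[0,1]^q$ is the whole sequence of commands over the horizon.

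Substituting the prediction model gives a cost $J(\boldsymbol x,\boldsymbol u)$ and a constraint $g(\boldsymbol x,\boldsymbol u)\le0$, where $g$ is the maximum of the individual constraint functions. For a level $\lambda\in[-1,1]$, define

$$V(\boldsymbol x,\lambda)=\min\{J(\boldsymbol x,\boldsymbol u):\ \boldsymbol u\in U,\ g(\boldsymbol x,\boldsymbol u)\le\lambda\},\tag{1}$$

with $V=+\infty$ if no plan qualifies. The MPC problem corresponds to $\lambda=0$, and negative levels tighten it. When the only constraints are bounds on the commands, we take $g\equiv-1$.

### 2.1 Neural MPC with Several Heads

For linear systems with quadratic costs and polyhedral constraints, the MPC law is piecewise affine, and Karg and Lucia [13] represent it exactly by deep ReLU networks. Li and You [17] relate the complexity of ReLU approximations of MPC to closed-loop performance. For polynomial problems, Fotiou et al. [10] describe the law by algebraic elimination.

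For general non-linear systems, Hertneck et al. [12] combine constraint tightening with a statistical validation of the network. Tokmak et al. [29] obtain uniform error bounds by kernel interpolation, and Alsmeier et al. [1] certify networks where the law is locally Lipschitz. Networks with several outputs have been used to initialize non-convex solvers [28].

We ask for the following deterministic guarantee.

**Definition 1.** A network whose outputs are plans is *$(\varepsilon,\lambda)$-accurate* if, at every $\boldsymbol x\in X$ with $V(\boldsymbol x,\lambda-\varepsilon)<\infty$, one of its heads $\hat{\boldsymbol u}\in U$ satisfies

$$g(\boldsymbol x,\hat{\boldsymbol u})\le\lambda,\qquad J(\boldsymbol x,\hat{\boldsymbol u})\le V(\boldsymbol x,\lambda-\varepsilon)+\varepsilon.\tag{2}$$

With $\lambda=0$, the constraints hold exactly and the cost is compared with that of the $\varepsilon$-tightened problem. With $\lambda=\varepsilon$, every feasible state is covered, the cost is compared with the true optimum, and the violation is at most $\varepsilon$. In both cases, one simulation per head finds a plan satisfying (2).

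### 2.2 Toy Example - Van der Pol Oscillator

The system considered in [21] is

$$\dot x_1=x_2,\qquad \dot x_2=(1-x_1^2)x_2-x_1+u,\qquad |u|\le1.\tag{3}$$

The horizon has five steps, and the cost is a weighted sum of absolute tracking errors and absolute command variations. For a reference that is constant over the horizon, the problem depends on $x_1$, $x_2$, the reference and the previous command. Thus $d=4$ and $q=5$.

Solutions exist for all positive times, because the derivative of $(x_1^2+x_2^2)/2$ is at most $x_2^2+|x_2|$. The sampled flow is therefore analytic, and on any box $J$ is a sum of absolute values of analytic functions.

Theorem 2 below then gives a network with five heads and $O(\log^{5/2}(1/\varepsilon))$ weights whose best head is within $\varepsilon$ of the global optimum at every state of the box. With weights of $O(\log(1/\varepsilon))$ bits, size $O(\log^4(1/\varepsilon))$ suffices.

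## 3 Size of neural networks that replace MPC

After recalling the tools (Subsection 3.2) and stating the results (Subsection 3.3), we construct the networks (Subsections 3.4 to 3.6) and prove that they are optimal (Subsection 3.7).

### 3.1 Notation

We write $\|\cdot\|$ for the maximum norm, $|E|$ for the Lebesgue measure of a set, and $\|P\|_1$ for the sum of the absolute values of the coefficients of a polynomial. Logarithms are in base 2. The accuracy is $\varepsilon=2^{-L}$, with $L\ge2$ an integer.

A *$b$-bit number* is an integer multiple of $2^{-b}$ of modulus at most $2^b$. We denote by $\lfloor\boldsymbol z\rfloor_R$ the vector obtained by rounding each coordinate down to a multiple of $2^{-R}$.

A *network* is an alternating composition of affine maps and of $\sigma(t)=\max\{t,0\}$, applied coordinatewise. Its *size* is the number of its non-zero weights, biases included. Its *depth* is the number of hidden layers. Networks are evaluated in exact arithmetic.

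### 3.2 Preliminaries

Throughout, *subanalytic* means globally subanalytic. Such sets are obtained from polynomials and from analytic functions restricted to compact boxes, using equations, inequalities, Boolean operations and projections. A function is subanalytic if its graph is. We use four standard facts.

- **(F1)** Any set or function defined by a first-order formula from subanalytic ones is subanalytic. Up to a null set, a subanalytic subset of $[0,1]^k$ is a finite disjoint union of cells $\{(\boldsymbol z',z_k):\boldsymbol z'\in A',\ a^-(\boldsymbol z')<z_k<a^+(\boldsymbol z')\}$, with $A'$ and $a^\pm$ subanalytic [7].
- **(F2)** A continuous subanalytic function on a compact set is Hölder continuous, by the Łojasiewicz inequality [4, 7].
- **(F3)** A family of $s\ge1$ polynomials of degree at most $\Delta\ge1$ in $W$ real variables takes at most $(8e\Delta s)^W$ sign vectors in $\{-1,0,1\}^s$ [30, 11].
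- **(F4)** Let $C_0,\dots,C_d$ be closed subsets of a $d$-simplex. If, for every index set $I$, the face spanned by the vertices in $I$ is covered by $\bigcup_{i\in I}C_i$, then the $C_i$ have a common point [14].

We also need the preparation theorem of Parusiński [25] and Lion and Rolin [18], in the iterated form given by Cluckers and Miller [6, Section 2].

**Theorem 1 (preparation).** *Let $f:[0,1]^k\to\mathbb R$ be subanalytic. Up to a null set, the cube is a finite disjoint union of subanalytic sets $A$ with the following property. There are subanalytic functions $\theta_i:[0,1]^{i-1}\to\mathbb R$, with $\theta_1$ constant, and exponents $\beta_0,\dots,\beta_m\in\mathbb Q^k$ such that, on $A$,*

$$t_i:=|z_i-\theta_i(z_1,\dots,z_{i-1})|>0,\qquad f(\boldsymbol z)=\boldsymbol t^{\beta_0}\,G(\boldsymbol t^{\beta_1},\dots,\boldsymbol t^{\beta_m}).\tag{4}$$

*The map $(\boldsymbol t^{\beta_1},\dots,\boldsymbol t^{\beta_m})$ is bounded on $A$, and $G$ is analytic near the closure of its image.*

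Related decompositions give analytic parametrizations with a polylogarithmic number of charts [5]. For an optimal size we must avoid any growing number of charts. We must also deal with the fact that $m$ can be much larger than $d$.

### 3.3 Main Results

**Problem 1.** *Find the smallest number of heads, and the smallest order of growth of the size as $\varepsilon\to0$, for which accurate networks exist.*

**Assumption 1.** *The functions $J$ and $g$ are continuous and subanalytic on $X\times U$.*

This holds whenever the model, the costs and the constraints are built from analytic functions by finitely many compositions, maxima, minima and Euclidean norms.

**Theorem 2 (upper bound).** *Let $d\ge1$. Under Assumption 1, there is a constant $C$ such that, for all integers $L\ge2$ and $L\le b\le L^{(d+1)/2}$, and for $\lambda\in\{0,\varepsilon\}$, there is an $(\varepsilon,\lambda)$-accurate network with $d+1$ heads and*

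$$\text{size}\le C\Big(\frac{L^{d+1}}b+L^2\Big),\qquad \text{depth}\le C(b+L\log L),\qquad Cb\text{-bit weights}.\tag{5}$$

*For $d\ge3$ the term $L^2$ can be dropped, and the largest $b$ gives size $O(L^{(d+1)/2})$.*

**Theorem 3 (the size is optimal).** *For every $d\ge1$, there are an analytic function $f:X\to[0,1]$ and $c>0$ such that the following holds for all large $L$. Consider a network of size $W$ and depth $D$, with any number of scalar outputs and with $b$-bit weights, where $b=\infty$ stands for arbitrary real weights. If at every $\boldsymbol x\in X$ some output is within $2^{-L/2}$ of $f(\boldsymbol x)$, then*

$$W\big(L+\min\{b,\ W,\ D\log L\}\big)\ge c\,L^{d+1}.\tag{6}$$

*In particular, (6) holds for every accurate network for the problem $J=(u-f(\boldsymbol x))^2$, $g\equiv-1$.*

Inequality (6) gives $W=\Omega(L^{(d+1)/2})$ for arbitrary weights, and $W=\Omega(L^{d+1}/b)$ for $b\ge L$. For $d\ge3$, both match Theorem 2. The trade-off between size and depth in (5) is then also optimal up to a factor $\log L$, provided $b\ge L\log L$.

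**Theorem 4 (the number of heads is optimal).** *For every $d\ge1$, there are a polynomial $g_0$ on $X\times[0,1]$ and $\gamma>0$ such that:*

1. *$\min_u g_0(\boldsymbol x,u)\le-\gamma$ for every $\boldsymbol x\in X$;*
2. *for any continuous $\psi_1,\dots,\psi_d:X\to[0,1]$, there is an $\boldsymbol x$ with $g_0(\boldsymbol x,\psi_j(\boldsymbol x))>0$ for all $j$.*

Taking $g=g_0$ shows that $d$ heads cannot always ensure feasibility, whatever the size of the network. Taking $J=g_0$ and $g\equiv-1$ shows that they cannot always ensure $\gamma$-optimality.

The construction also applies to ordinary function approximation.

**Corollary 1.** *Let $f:X\to\mathbb R$ be bounded and subanalytic. For $L$ and $b$ as in Theorem 2, a single-output network satisfying (5) approximates $f$ within $\varepsilon$ outside a set of measure at most $\varepsilon$. If $f$ is continuous, the approximation can be made uniform on $X$.*

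For $d\ge3$, the best uniform error with $W$ weights is therefore at most $C\exp(-cW^{2/(d+1)})$ for each continuous subanalytic $f$. By Theorem 3, some analytic $f$ obeys a lower bound of the same form. A similar gain from high-precision weights is known for functions of finite smoothness, where the rates are polynomial [32].

For the closed loop, let $\ell\ge0$ be the stage cost. The usual terminal cost and terminal set [22] provide the following property.

**Assumption 2.** *We have $J\ge0$. If $\boldsymbol u$ is feasible at $\boldsymbol x$ and its first command $u_0$ is applied, then the next state $\boldsymbol x^+$ lies in $X$, and a known shifted plan $\boldsymbol u^+$ is feasible there, with $J(\boldsymbol x^+,\boldsymbol u^+)\le J(\boldsymbol x,\boldsymbol u)-\ell(\boldsymbol x,u_0)$.*

**Corollary 2.** *Under Assumptions 1 and 2, take the network of Theorem 2 with $\lambda=0$. At each step, select the cheapest feasible plan among its heads and, after the first step, the shift of the previous plan. If $V(\boldsymbol x(0),-\varepsilon)<\infty$, then the nominal closed loop satisfies the constraints at all times, and*

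$$\sum_{k\ge0}\ell(\boldsymbol x(k),u(k))\le V(\boldsymbol x(0),-\varepsilon)+\varepsilon .$$

### 3.4 Evaluation of Polynomials

In Subsections 3.4 to 3.6 we assume $L\le b\le L^{(d+1)/2}$. A network is called *cheap* if it satisfies (5) with a constant independent of $L$ and $b$. Replacing $(L,b)$ by a fixed integer multiple only changes that constant.

A value can be carried through a layer as $\sigma(t)-\sigma(-t)$, and the depth bound in (5) is at most of the order of the size bound. Hence a bounded number of cheap networks, each with a bounded number of inputs and outputs, can be composed or run in parallel to give a cheap network.

The first lemma uses the bit extraction of Bartlett, Maiorov and Meir [3].

**Lemma 1.** *Let $1\le R\le B$, and fix an integer $p\ge1$. The following operations on non-negative integers are computed exactly by networks of bounded width, depth $O(R)$ and $O(B)$-bit weights:*

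- *(a) the quotient and remainder of $t<2^B$ on division by $2^{B-R}$;*
- *(b) the product of $v<2^R$ and $y<2^B$;*
- *(c) $\lfloor(y/y')^{1/p}\rfloor$, for $y<2^R$ and $1\le y'<2^R$.*

*Proof.* For an integer $t$, a digit $\omega\in\{0,1\}$ and $0\le y\le2^B$, we have

$$\mathbb I\{t\ge0\}=\sigma(t+1)-\sigma(t),\qquad \omega y=\sigma\big(y-2^B(1-\omega)\big).\tag{7}$$

For (a), the leading digit of $t$ is $\mathbb I\{t\ge2^{B-1}\}$. Remove it from $t$, append it to the quotient, and repeat $R$ times.

For (b), extract the digits $\omega_j$ of $v$ in the same way and accumulate $2^j\omega_jy$.

For (c), start from $v=0$ and store $v$, $y$ and the numbers $v^iy'$ for $0\le i\le p$. For $j=R-1,\dots,0$, the numbers $(v+2^j)^iy'$ are fixed linear combinations of the stored ones. Test whether $(v+2^j)^py'\le y$. If so, replace $v$ by $v+2^j$ and update the stored numbers. By (7), with $O(R)$ in place of $B$, each step takes a bounded number of units. □

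By scaling and by separating positive and negative parts, these operations extend to $O(R)$-bit numbers. Comparisons of such numbers, absolute values and clipping take a bounded number of units.

The essential point is that the size in (b) depends only on the *shorter* factor. The next lemma exploits this by combining Kronecker's packing of several integers into one with the baby-step giant-step scheme of Paterson and Stockmeyer [26].

**Lemma 2.** *Fix an integer $C_0\ge1$. Let $P$ be a polynomial in at most $d$ variables, of degree at most $C_0L$, with $\|P\|_1\le2^{C_0L}$. There is a cheap network that maps every $C_0L$-bit point $\boldsymbol y$ of the unit cube to an $O(L)$-bit number within $2^{-C_0L}$ of $P(\boldsymbol y)$. The constants depend only on $C_0$ and $d$.*

*Proof.* We may assume that there are exactly $d$ variables. Treating positive and negative coefficients separately, we may also assume that all coefficients $c_\alpha$ are non-negative.

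Let $s$ be the smallest power of two with $s^d\ge b/L$, and let $r\ge1$ be the smallest power of two with $r^2s>C_0L$. Since $s\le2\sqrt L$, we have $r^2s=O(L)$, and so

$$s^d=O(b/L),\qquad r^{2d}=O(L^{d+1}/b).\tag{8}$$

Every exponent of $P$ can be written uniquely as $\boldsymbol i+r\boldsymbol j+r^2\boldsymbol l$, with $\boldsymbol i,\boldsymbol j\in\{0,\dots,r-1\}^d$ and $\boldsymbol l\in\{0,\dots,s-1\}^d$. Setting $\boldsymbol w=(y_1^{r^2},\dots,y_d^{r^2})$, we obtain

$$P(\boldsymbol y)=\sum_{\boldsymbol l}\boldsymbol w^{\boldsymbol l}\sum_{\boldsymbol j}\boldsymbol y^{r\boldsymbol j}\sum_{\boldsymbol i}c_{\boldsymbol i+r\boldsymbol j+r^2\boldsymbol l}\;\boldsymbol y^{\boldsymbol i}.\tag{9}$$

Let $R$ be a sufficiently large fixed multiple of $L$. The network has four stages.

*Stage 1: monomials.* All products in this stage are rounded down to multiples of $2^{-R}$. Repeated squaring gives the $y_k^r$ and $\boldsymbol w$, with bounded width and depth $O(L\log L)$.

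The list of the $\boldsymbol y^{\boldsymbol i}$ is generated from $\{1\}$ in $d\log r$ rounds. Each round appends the products of the current list with one power $y_k^{2^a}$, which is itself updated by squaring. A round has depth $O(L)$, and its size is $O(L)$ times the length of the list. The length doubles at each round, so the total size is $O(Lr^d)$. The list of the $\boldsymbol y^{r\boldsymbol j}$ is generated in the same way.

All computed values lie in $[0,1]$, and the error in a monomial is at most its degree times $2^{-R}$. Let $A_{\boldsymbol i}$ and $A'_{\boldsymbol j}$ be the entries of the two lists multiplied by $2^R$. They are integers in $[0,2^R]$.

*Stage 2: the inner sum.* Number the indices $\boldsymbol l$ lexicographically by $\iota(\boldsymbol l)\in\{0,\dots,s^d-1\}$. Define the constants

$$\Gamma_{\boldsymbol{ijl}}=\lfloor2^Rc_{\boldsymbol i+r\boldsymbol j+r^2\boldsymbol l}\rfloor\le2^{2R},\qquad \Omega_{\boldsymbol{ij}}=\sum_{\boldsymbol l}2^{5R\,\iota(\boldsymbol l)}\,\Gamma_{\boldsymbol{ijl}}.$$

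Each $\Omega_{\boldsymbol{ij}}$ has at most $5Rs^d=O(b)$ bits. One layer with these $r^{2d}$ weights computes all the integers $Y_{\boldsymbol j}=\sum_{\boldsymbol i}\Omega_{\boldsymbol{ij}}A_{\boldsymbol i}$.

*Stage 3: the middle sum.* Compute the products $A'_{\boldsymbol j}Y_{\boldsymbol j}$ in parallel. By Lemma 1(b), each takes size $O(L)$, although $Y_{\boldsymbol j}$ has $O(b)$ bits. Their sum is

$$Z=\sum_{\boldsymbol l}2^{5R\,\iota(\boldsymbol l)}Z_{\boldsymbol l},\qquad Z_{\boldsymbol l}=\sum_{\boldsymbol i,\boldsymbol j}\Gamma_{\boldsymbol{ijl}}A_{\boldsymbol i}A'_{\boldsymbol j}\le r^{2d}2^{4R}<2^{5R}.$$

Thus the $Z_{\boldsymbol l}$ are exactly the digits of $Z$ in base $2^{5R}$.

*Stage 4: the outer sum.* Use Lemma 1(a) to split off these digits one at a time, starting from the most significant. They arrive in the order needed by the nested Horner scheme for $\sum_{\boldsymbol l}2^{-3R}Z_{\boldsymbol l}\boldsymbol w^{\boldsymbol l}$. That scheme uses $d$ accumulators and $O(s^d)$ products, each rounded to a multiple of $2^{-R}$. This stage has bounded width and depth $O(Ls^d)=O(b)$.

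All monomials in (9) and their computed values lie in $[0,1]$, and there are $L^{O(1)}$ terms, each of degree $O(L)$. The total error is therefore at most $L^{O(1)}2^{C_0L-R}$, which is small enough by the choice of $R$.

The depth is $O(b+L\log L)$ and the size is $O(r^{2d}+Lr^d+b+L\log L)$. Since $2Lr^d\le L^2+r^{2d}$ and $b\le L^{d+1}/b$, the bounds (5) follow from (8). □

### 3.5 Evaluation of Subanalytic Functions

The constraint level has to vary with $\varepsilon$, so we treat it as an additional variable $z_1$. The network is allowed to depend on $z_1$. This is why the additional variable does not raise the exponent.

**Proposition 1.** *Let $0\le k\le d+1$, and let $f:[0,1]^k\to\mathbb R$ be subanalytic. There is an integer $C$ such that, for all $L$ and $b$, there are a set $E$ with $|E|\le2^{-L}$ and cheap networks $\Phi_{z_1}$, with constants independent of $z_1$, such that:*

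- *$\Phi_{z_1}(\lfloor\boldsymbol z\rfloor_{CL})$ is a $CL$-bit number for every $\boldsymbol z\in[0,1]^k$;*
- *this number is within $2^{-L}$ of $f(\boldsymbol z)$ for every $\boldsymbol z\notin E$.*

*In particular, $|f|\le2^{CL}+1$ outside $E$.*

*Proof.* We use induction on $k$. For $k=0$, the function is a constant and the network outputs a rounding of it.

Let $k\ge1$. It suffices to obtain error and exceptional measure $O(2^{-L})$, since $L$ can be replaced by a multiple. Any coarser rounding of $\boldsymbol z$ needed by a subnetwork is supplied by Lemma 1(a).

*Step 1: membership tests.* Consider a cell as in (F1), and extend $a^\pm$ by zero outside $A'$. By induction, we can evaluate $a^-$, $a^+$ and the indicator of $A'$ within $2^{-L}$. Comparisons then produce a digit that equals the indicator of the cell, except on the inherited exceptional sets and where $z_k$ is within $2^{1-L}$ of $a^\pm(\boldsymbol z')$. By Fubini's theorem, these sets have measure $O(2^{-L})$. Hence membership in any fixed subanalytic subset of $[0,1]^k$ is decided by a cheap network outside a set of measure $O(2^{-L})$.

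*Step 2: reduction to one piece.* Apply Theorem 1. On a piece $A$, choose a power of two $c$ such that $\mu_i=c\,\boldsymbol t^{\beta_i}\in(0,1]$ for $1\le i\le m$. Rescale $G$ so that $f=\boldsymbol t^{\beta_0}G(\boldsymbol\mu)$.

Cover the closure of $\boldsymbol\mu(A)$ by finitely many cubes, for each of which $G$ extends to a bounded holomorphic function on the concentric polydisc of twice the radius. Subdivide $A$ according to the first cube that contains $\boldsymbol\mu$. The new pieces are subanalytic. On each of them, Cauchy's estimates show that the Taylor polynomials $G_K$ of degree $K$ satisfy

$$|G(\boldsymbol\mu)-G_K(\boldsymbol\mu)|\le C2^{-K},\qquad\|G_K\|_1\le C^{K+1}.\tag{10}$$

The number of pieces does not depend on $L$. It is therefore enough to construct, for each piece $A$, a cheap network that is accurate on $A$ outside a set of measure $O(2^{-L})$ and always returns an $O(L)$-bit number. We can then multiply these outputs by the digits of Step 1 and add them.

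*Step 3: the monomials.* By induction, $|\theta_i|\le2^{O(L)}$ outside a set of measure $2^{-L}$. By Fubini's theorem, $\{t_i<2^{-L}\}$ has measure at most $2^{1-L}$. Hence, for some constant $C_1$ and outside a set of measure $O(2^{-L})$,

$$2^{-L}\le t_i\le2^{C_1L}\qquad(1\le i\le k).\tag{11}$$

On the box (11), any fixed monomial in $\boldsymbol t$ with rational exponents has modulus and Lipschitz constant at most $2^{O(L)}$. In particular, $\boldsymbol t^{\beta_0}\le2^{C_2L}$ for some integer $C_2$.

With $C_1$ now fixed, apply the induction hypothesis to the $\theta_i$ again, at a larger multiple of $L$. Form the resulting approximations of the $t_i$ and clip them to (11). By Lemma 1, we can then compute any fixed finite family of such monomials within $2^{-C_3L}$, where $C_3$ is as large as we wish. This adds an exceptional set of measure $O(2^{-L})$.

*Step 4: reduction from $m$ variables to $d$.* Take $K=(C_2+1)L$. By (10) and (11), replacing $G$ by $G_K$ changes $f$ by $O(2^{-L})$.

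Fix $z_1$. If the corresponding slice of $A$ is empty, there is nothing to compute. Otherwise, on that slice,

$$\mu_i=a_i\,\bar{\boldsymbol t}^{\,\bar\beta_i},\qquad\bar{\boldsymbol t}=(t_2,\dots,t_k).$$

Here $a_i>0$ depends on $z_1$, while $\bar\beta_i\in\mathbb Q^{k-1}$ does not. For each monomial $\boldsymbol\mu^{\boldsymbol n}$ of $G_K$, consider the linear program

$$\text{maximize }\sum_iv_i\log a_i\quad\text{subject to}\quad\boldsymbol v\ge0,\quad\sum_iv_i\bar\beta_i=\sum_in_i\bar\beta_i.\tag{12}$$

The point $\boldsymbol v=\boldsymbol n$ is feasible. At any one point of the slice, the inequality $\mu_i\le1$ gives $\log a_i\le-\langle\bar\beta_i,\log\bar{\boldsymbol t}\rangle$. The objective is thus at most $-\langle\sum_in_i\bar\beta_i,\log\bar{\boldsymbol t}\rangle$ on the whole feasible set.

Consequently, (12) has an optimal basic solution $\boldsymbol v$. The vectors $\bar\beta_i$ with $v_i>0$ are linearly independent, so there are at most $k-1\le d$ of them. By Cramer's rule, there is an integer $Q$ such that $Q\boldsymbol v$ has integer entries of size $O(K)$. Both $Q$ and the implied constant depend only on the $\bar\beta_i$. On the slice we have

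$$\boldsymbol\mu^{\boldsymbol n}=\boldsymbol a^{\boldsymbol n-\boldsymbol v}\,\boldsymbol\mu^{\boldsymbol v},\qquad0<\boldsymbol a^{\boldsymbol n-\boldsymbol v}\le1,$$

where the last inequality is the optimality of $\boldsymbol v$. Grouping the terms by the support of $\boldsymbol v$ gives

$$G_K(\boldsymbol\mu)=\sum_{I\subset\{1,\dots,m\},\ \#I\le d}P_I\big((\mu_i^{1/Q})_{i\in I}\big).\tag{13}$$

Each $P_I$ is a polynomial in at most $d$ variables, of degree $O(L)$, with $\|P_I\|_1\le\|G_K\|_1\le2^{O(L)}$. Its coefficients depend on $z_1$, but these bounds do not.

*Step 5: assembly.* The $P_I$ have Lipschitz constant $2^{O(L)}$ on the unit cube. Compute $\boldsymbol t^{\beta_0}$ and the $\mu_i^{1/Q}$ by Step 3, and clip the latter to $[0,1]$. Evaluate the at most $2^m$ polynomials in (13) by Lemma 2, add them, and multiply by the approximation of $\boldsymbol t^{\beta_0}$.

Choosing first $C_3$ and then $C_0$ large enough makes the error $O(2^{-L})$. The clipping keeps the inputs of all arithmetic operations in range, so the output is always an $O(L)$-bit number. A bounded number of cheap networks has been used, which completes the induction. □

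### 3.6 Proofs of the Upper Bounds

Two obstacles remain. Proposition 1 has an exceptional set, and a continuous network cannot round its input everywhere. We avoid the first by choosing a suitable grid. We handle the second by shifted copies, a device used for uniform approximation in [19].

*Proof of Theorem 2.* By (F2), there is $h=2^{-H}$, with $H=O(L)$, such that $J$ and $g$ vary by at most $\varepsilon/4$ between points of $X\times U$ at distance at most $2h$.

For $(z_1,\boldsymbol x)\in[0,1]\times X$, let $\boldsymbol\pi(z_1,\boldsymbol x)$ be the lexicographically smallest minimizer in (1) at level $\tau=2z_1-1$. Set $\boldsymbol\pi=0$ where that problem is infeasible. By (F1), $\boldsymbol\pi$ is subanalytic. Apply Proposition 1 to its $q$ coordinates, at a multiple of $L$ so large that the error is at most $h$ and the union $E$ of the exceptional sets satisfies $|E|<\varepsilon h^d/4$.

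*Choice of the grid.* For $\boldsymbol\zeta\in[0,1)^d$ and $\boldsymbol\kappa\in\{0,\dots,2^H-1\}^d$, put $\boldsymbol x_{\boldsymbol\kappa}=h(\boldsymbol\kappa+\boldsymbol\zeta)$. The pairs $(z_1,\boldsymbol\zeta)$ for which some $(z_1,\boldsymbol x_{\boldsymbol\kappa})$ lies in $E$ have measure at most $h^{-d}|E|<\varepsilon/4$. The pairs with

$$\lambda-3\varepsilon/4\le\tau\le\lambda-\varepsilon/4\tag{14}$$

have measure $\varepsilon/4$. We can therefore fix a pair that satisfies (14) and for which no $(z_1,\boldsymbol x_{\boldsymbol\kappa})$ lies in $E$.

For $R\ge H$, the rounding $\lfloor\boldsymbol x_{\boldsymbol\kappa}\rfloor_R=h\boldsymbol\kappa+\lfloor h\boldsymbol\zeta\rfloor_R$ is affine in $\boldsymbol\kappa$. After clipping the output to $U$, we obtain a cheap network $\Psi$ with

$$\|\Psi(\boldsymbol\kappa)-\boldsymbol\pi(z_1,\boldsymbol x_{\boldsymbol\kappa})\|\le h\qquad\text{for all }\boldsymbol\kappa.\tag{15}$$

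*The heads.* Fix an integer $\nu$ with $2^\nu\ge2d+1$. The function $\sigma(2^\nu t+1)-\sigma(2^\nu t)$ equals 1 for $t\ge0$ and 0 for $t\le-2^{-\nu}$. Use it as the test in Lemma 1(a). The resulting network, of size $O(H)$, computes $\lfloor t\rfloor$ for every real $t\in[0,2^{H+1})$ whose fractional part is at most $1-2^{-\nu}$.

For $j=0,\dots,d$, head $j$ applies this network to the numbers $x_i/h+j2^{-\nu}$, clips the results to $[0,2^H-1]$, and passes them to $\Psi$.

For each coordinate $i$, at most one value of $j$ puts the fractional part in $(1-2^{-\nu},1)$. There are $d$ coordinates and $d+1$ heads, so at every $\boldsymbol x$ some head rounds all coordinates correctly. That head returns $\hat{\boldsymbol u}=\Psi(\boldsymbol\kappa)$ for some $\boldsymbol\kappa$ with $\|\boldsymbol x_{\boldsymbol\kappa}-\boldsymbol x\|\le2h$.

*Accuracy.* Suppose that $V(\boldsymbol x,\lambda-\varepsilon)<\infty$, and let $\boldsymbol u^*$ attain this value. By (14),

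$$g(\boldsymbol x_{\boldsymbol\kappa},\boldsymbol u^*)\le\lambda-3\varepsilon/4\le\tau .$$

The problem at $\boldsymbol x_{\boldsymbol\kappa}$ and level $\tau$ is thus feasible, and its solution $\boldsymbol\pi=\boldsymbol\pi(z_1,\boldsymbol x_{\boldsymbol\kappa})$ satisfies

$$g(\boldsymbol x_{\boldsymbol\kappa},\boldsymbol\pi)\le\tau,\qquad J(\boldsymbol x_{\boldsymbol\kappa},\boldsymbol\pi)\le V(\boldsymbol x,\lambda-\varepsilon)+\varepsilon/4.$$

By (15), the point $(\boldsymbol x,\hat{\boldsymbol u})$ is within $2h$ of $(\boldsymbol x_{\boldsymbol\kappa},\boldsymbol\pi)$. Hence $g(\boldsymbol x,\hat{\boldsymbol u})\le\tau+\varepsilon/4\le\lambda$ and $J(\boldsymbol x,\hat{\boldsymbol u})\le V(\boldsymbol x,\lambda-\varepsilon)+\varepsilon/2$. □

*Proof of Corollary 1.* Add a dummy variable $z_1$ and apply Proposition 1 at accuracy $2^{-2L}$. Choose $z_1$ so that the slice of $E$ has measure at most $\varepsilon/2$. The rounding network above, with $\nu=L+\lceil\log(2d)\rceil$, computes the required rounding of $\boldsymbol x$ outside a set of measure at most $d2^{-\nu}\le\varepsilon/2$. This proves the first claim.

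If $f$ is continuous, use (F2) to choose $h=2^{-O(L)}\le\varepsilon/2$ such that $f$ varies by at most $\varepsilon/2$ over distance $2h$. Repeat the construction of Theorem 2 with $f$ in place of $\boldsymbol\pi$, with $2d+1$ shifts and without clipping the output. At each $\boldsymbol x$, at least $d+1$ of the outputs are within $\varepsilon$ of $f(\boldsymbol x)$, and hence so is their median. The median is computed by a fixed network of maxima and minima. □

*Proof of Corollary 2.* This is the argument of Scokaert, Mayne and Rawlings [27]. Theorem 2 provides a feasible first plan with cost $J_0\le V(\boldsymbol x(0),-\varepsilon)+\varepsilon$. At each later step the shifted plan is feasible, so the selected costs satisfy $0\le J_{k+1}\le J_k-\ell(\boldsymbol x(k),u(k))$. Summing over $k$ gives the bound. □

### 3.7 Proofs of the Lower Bounds

The quantity $L^{d+1}$ is the classical metric entropy of bounded classes of analytic functions [15]. We combine a probabilistic form of this fact with the counting methods of Goldberg and Jerrum [11] and Bartlett et al. [2].

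*Proof of Theorem 3.* Let the $\xi_\alpha$, for $\alpha\in\mathbb N^d$, be independent and uniform on $[0,1]$, and put

$$f(\boldsymbol x)=\sum_\alpha\xi_\alpha\,2^{-|\alpha|-d}\,\boldsymbol x^\alpha.$$

This function is analytic near $X$ and takes values in $[0,1]$ on $X$. For large $L$, let $M=\lfloor L/(20d)\rfloor$, $n=M^d$ and $\delta=2^{-L/2}$. We examine $f$ at the $n$ points of the grid $\{0,1/M,\dots,(M-1)/M\}^d$.

*Step 1: the values of $f$ are spread out.* Condition on all $\xi_\alpha$ with $\alpha\notin\{0,\dots,M-1\}^d$. The vector of grid values is then an affine function of the remaining $n$ coefficients. The one-dimensional Vandermonde determinant is

$$\prod_{j=0}^{M-1}\frac{j!}{M^j}\ge e^{-M^2},$$

so the $d$-th tensor power of that matrix has determinant at least $e^{-dMn}$. Each factor $2^{-|\alpha|-d}$ is at least $2^{-dM}$. The vector of grid values therefore has a density bounded by $(2e)^{dMn}\le2^{Ln/8}$.

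*Step 2: one table is unlikely to succeed.* A network violating (6) with $c\le1$ has $W\le L^d$, and we may assume $W\ge1$. After deleting units with no incoming weight or bias, and repeated zero outputs, it has at most $W$ hidden units and $W+1$ outputs.

Define its *table* by clipping each output to $[0,1]$ and rounding it down to a multiple of $\delta$, at each grid point. If the network approximates $f$ as stated, each grid value of $f$ lies in a set of length at most $3\delta(W+1)$ determined by the table. For large $L$ we have $3(W+1)\le2^{L/8}$. By Step 1, a given table is compatible with $f$ with probability at most

$$\big(2^{L/8}\cdot2^{L/8}\cdot2^{-L/2}\big)^n=2^{-Ln/4}.\tag{16}$$

*Step 3: there are few tables.* There are $2^{O(W\log L)}$ ways to place $W$ weights among the units. Fix one placement. Once the active units at a grid point are specified, all pre-activations and outputs at that point are polynomials in the weights, of degree at most $W+1$. We count the tables in three ways.

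- *By precision.* With $b$-bit weights, there are at most $2^{O(W(b+1))}$ choices of weights.
- *By size.* For every grid point and each of the at most $2^W$ activation patterns, list the pre-activation polynomials and the differences between the outputs and the multiples of $\delta$ in $[0,1]$. This gives $2^{O(W+L)}$ polynomials. Their signs determine the true activation patterns and then the table. By (F3), there are at most $2^{O(W(W+L))}$ tables.
- *By depth.* Given the activation patterns of the earlier layers at all grid points, the next layer involves at most $nW$ polynomials. By (F3), it has at most $2^{O(W\log L)}$ joint patterns. Once all $D$ layers are fixed, comparing the outputs with the multiples of $\delta$ gives at most $2^{O(WL)}$ possibilities. There are thus at most $2^{O(W(D\log L+L))}$ tables.

For each $W\le L^d$, a network violating (6) does so through one of the three terms of the minimum. Apply the corresponding count, with the largest value of $b$ or $D$ that gives a violation. All such networks together have at most $3L^d\,2^{C'cL^{d+1}}$ tables, where $C'$ depends only on $d$.

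Since $Ln=\Omega(L^{d+1})$, we can choose $c$ so small that the union bound with (16) is summable over $L$. By the Borel-Cantelli lemma, almost every $f$ has the stated property for all large $L$.

Finally, the problem $J=(u-f(\boldsymbol x))^2$ has $V=0$, so an $\varepsilon$-optimal head is within $2^{-L/2}$ of $f(\boldsymbol x)$. □

The last obstruction is topological, in the spirit of Farber's bounds on the number of continuous rules needed for motion planning [9].

*Proof of Theorem 4.* Put $\varphi_i(\boldsymbol x)=x_i$ for $1\le i\le d$, and $\varphi_0(\boldsymbol x)=1-\sum_ix_i$. These are the barycentric coordinates of a simplex $\Sigma\subset X$. Let $e_0,\dots,e_d$ be the Lagrange polynomials for the nodes $u_i=i/d$. Set $\gamma=1/(2d+2)$ and

$$S(\boldsymbol x,u)=\sum_{i=0}^d\varphi_i(\boldsymbol x)e_i(u),\qquad g_0(\boldsymbol x,u)=\gamma-S(\boldsymbol x,u)+\Lambda\prod_{i=0}^d(u-u_i)^2,$$

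where $\Lambda>0$ is chosen below. At every $\boldsymbol x$, some $\varphi_i(\boldsymbol x)$ is at least $2\gamma$. For that $i$ we have $g_0(\boldsymbol x,u_i)=\gamma-\varphi_i(\boldsymbol x)\le-\gamma$, which proves the first claim.

Choose $0<\rho<1/(2d)$ such that $|S(\boldsymbol x,u)-\varphi_i(\boldsymbol x)|\le\gamma/2$ whenever $\boldsymbol x\in X$ and $|u-u_i|\le\rho$. Then choose $\Lambda$ so large that $g_0>0$ whenever $u$ lies outside these $d+1$ disjoint intervals. It follows that $g_0(\boldsymbol x,u)\le0$ forces both $|u-u_i|\le\rho$ and $\varphi_i(\boldsymbol x)\ge\gamma/2$ for some $i$.

Suppose that at every state some $\psi_j$ satisfies $g_0\le0$. Let $C_i$ be the set of $\boldsymbol x\in\Sigma$ for which some $j$ satisfies

$$g_0(\boldsymbol x,\psi_j(\boldsymbol x))\le0\quad\text{and}\quad|\psi_j(\boldsymbol x)-u_i|\le\rho .$$

These sets are closed and cover $\Sigma$, and $\varphi_i>0$ on $C_i$. On the face spanned by the vertices in $I$, we have $\varphi_i=0$ for all $i\notin I$. That face is therefore covered by the $C_i$ with $i\in I$.

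By (F4), the $C_i$ have a common point. At this point, the $d$ numbers $\psi_j(\boldsymbol x)$ meet $d+1$ disjoint intervals, which is impossible. □

**Remark 1.** Corollary 1 bears on the residual training error studied in [21]. If $d\ge3$ and the labels come from a continuous subanalytic law, then some network of size $W$ has error at most $C\exp(-cW^{2/(d+1)})$ on every sample, however many samples there are. Depth is necessary for such a uniform rate. At fixed depth, approximating a non-affine $C^2$ function uniformly already requires a size that is a positive power of $1/\varepsilon$ [31].

## 4 Conclusion

This paper determined the worst-case cost of replacing a non-linear MPC by a ReLU network, for continuous subanalytic data and $d\ge3$ state variables. The network needs $d+1$ heads and a size of order $\log^{(d+1)/2}(1/\varepsilon)$, or $\log^d(1/\varepsilon)$ when its weights have logarithmic precision. These sizes are already required by a single analytic function. Non-convexity, degenerate constraints and jumps of the control law do not raise the exponent.

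The results are asymptotic, and no numerical performance is claimed. The constants come from the preparation theorem, are not explicit, and may grow rapidly with the horizon. The smallest networks rely on long weights and exact arithmetic, so the case $b=L$ is the closest to an implementation. Nothing here shows that gradient descent finds these networks.

The optimal size with unrestricted weights remains open for $d=1$ and $d=2$, where Theorems 2 and 3 leave a gap. For $d=2$ they do match when the weights have logarithmic precision. It would also be useful to know under which stability assumptions the constants can be bounded independently of the horizon.
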